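# Repeated k-Means Identification of Corrupted Data: A Sharp Oversampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrupted samples of a function can be located by fitting the data and splitting the absolute residuals by k-means clustering. One such pass misses corruptions that are much smaller than the largest one. We ask whether repeating the pass, with plain least squares as the fit, removes corruptions of arbitrary magnitudes. For $m$ samples, $n$ basis functions, $s$ corruptions and a Gaussian model matrix, the answer changes sharply at
$$\frac mn=1+\beta\sum_{i=1}^s\big(\sqrt i-\sqrt{i-1}\big)^2,\qquad \beta\approx0.2459 .$$
Above this ratio every corruption is removed. Below it, one pass can discard almost a third of the clean data, and for growing $s$ recovery can fail altogether. For every basis and every set of points, of order $n\log n$ samples are necessary for the clustering to be reliable at a fixed corruption rate. We also give a deterministic guarantee that allows noise, and prove that clustering the squared residuals removes the logarithm from the requirement for recovery.

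**AMS subject classifications:** 41A10, 65D15, 62H30, 62J05

**Key words:** Data corruption, least squares, k-means clustering, oversampling, phase transition.

## 1 Introduction

Data gathered for building a model often include a few entries that are simply wrong. These errors need not have a common size. A misplaced decimal point and a faulty sensor may affect the same data set, and the larger errors then hide the smaller ones.

We study this difficulty in function approximation. Let $\phi_1,\dots,\phi_n$ be basis functions, let $\xi_1,\dots,\xi_m$ be sample points, and let $A=(\phi_j(\xi_i))$. The data are $y=f+e$, where $f$ holds the clean values and $e$ has at most $s$ nonzero entries. Neither $s$ nor the sizes of these entries are known.

Hou, Shin and Xiu [7] proposed to fit all the data and split the absolute residuals into two groups by k-means clustering. For $s\ge2$, their explicit guarantee [7, Theorem 4.2] requires the smallest corruption to be at least roughly half the largest. Their experiments show that many corruptions are missed when the sizes vary widely. They also suggest refitting once the flagged data are removed. This raises a question: *if least squares and clustering are repeated, are all corruptions eventually removed, and how many samples does this take?*

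We answer it with four results.

- A condition on $A$ alone guarantees success, with no restriction on the ratios between corruptions (Theorem 4.1).
- For Gaussian $A$ we find the exact critical value of $m/n$. It grows like $0.0615\log s$ (Theorem 4.2, our main result).
- At a fixed corruption rate, no matrix $A$ makes the clustering reliable without a logarithmic oversampling factor (Theorem 4.3).
- If squared residuals are clustered instead, bounded oversampling suffices for recovery (Theorem 4.4).

Many other methods handle sparse corruptions. The $\ell_1$ fit corrects a fixed fraction of them at bounded oversampling for Gaussian matrices [3]; see [15] for function approximation. So does iterated hard thresholding, given a bound on $s$ [2]. Iterated outlier rejection is analyzed for a fixed number of regressors in [8].

The closest method is GARD [14, 9], which deletes one residual per fit. In the notation of Section 2, its published identification condition is $\rho(s)<|e|_{\min}/(2\|e\|)$. This depends on the corruption sizes and forces $m>2n\sqrt s$ for $s$ corruptions. GARD is a form of orthogonal matching pursuit, for which guarantees independent of the sizes are known [17, 4]. A logarithm of the same origin as ours appears in the sufficient condition for regularized matching pursuit [12]. None of these analyses covers a deletion set chosen by clustering. To our knowledge, neither a guarantee nor a lower bound was known for the repeated procedure.

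Section 2 fixes notation and Section 3 describes the method. The results are stated in Section 4 and illustrated in Section 5. The main proofs are in the appendices.

## 2 Setup and preliminary

Let $m>n$ and let $A$ have full column rank. Write $V$ for its range, $P$ for the orthogonal projector onto $V$, and $Q=\mathrm{Id}-P$. The data are
$$y=Ac^\circ+\eta+e,\qquad \Lambda=\operatorname{supp}e,\quad|\Lambda|\le s,$$
where $\eta$ collects approximation error and ordinary noise. We call such an $e$ *$s$-sparse* and put $|e|_{\min}=\min_{i\in\Lambda}|e_i|$.

The norm $\|\cdot\|$ is Euclidean. The vector $v_T$ equals $v$ on $T$ and is zero elsewhere, and $A_T$ consists of the rows in $T$. Vectors indexed by a subset are extended by zero when needed. The $i$th largest of the $|v_j|$ is $v_{(i)}$, with $v_{(i)}=0$ for $i>m$.

### 2.1 Least squares with corrupted data

Define
$$\|x\|_*=\max_{I\ne\emptyset}\frac{\|x_I\|_1}{\sqrt{|I|}},\qquad \omega_i=\sqrt i-\sqrt{i-1},\qquad L_s=\sum_{i=1}^s\omega_i^2 .$$
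Since $\omega_i=\int_{i-1}^i dt/(2\sqrt t)$, we have $\frac14\log s\le L_s\le1+\frac14\log s$. For $s$-sparse $x$, summation by parts gives
$$|\langle x,v\rangle|\le\|x\|_*\sum_{i\le s}\omega_iv_{(i)},\qquad \|x\|_*\le\|x\|\le\sqrt{L_s}\,\|x\|_* . \tag{2.1}$$
This is the classical duality of Marcinkiewicz and Lorentz norms [1]. The last bound is attained by $(\omega_1,\dots,\omega_s)$, whose norm $\|\cdot\|_*$ is $1$.

We measure how strongly elements of $V$ can concentrate by
$$\rho(t)=\max_{v\in V,\|v\|=1}\sum_{i\le t}v_{(i)}^2,\qquad \Gamma(t)=\max_{v\in V,\|v\|=1}\sum_{i\le t}\omega_iv_{(i)},\qquad h=\max_iP_{ii}.$$
By (2.1), the Cauchy–Schwarz inequality and $|v_i|\le\sqrt h\|v\|$,
$$\min\{1,t/m\}\le\rho(t)\le\Gamma(t)^2\le\min\{L_t\rho(t),\,th\}. \tag{2.2}$$

### 2.2 k-means clustering

Let $w\in\mathbb R^S$, $N=|S|$. Let $\mu$ be the mean of $w$ and $\mu_I$ its mean on $I$. For $I\subset S$ with $0<t=|I|<N$, put
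$$B(w,I)=\sqrt{\frac{t(N-t)}N}\,(\mu_I-\mu_{S\setminus I})=\sqrt{\frac N{t(N-t)}}\sum_{i\in I}(w_i-\mu).$$
The within-cluster sum of squares of this split is $\sum_i(w_i-\mu)^2-B(w,I)^2$, as in Otsu's method [13]. Thus k-means with two clusters maximizes $B(w,I)$. We denote the maximum by $B(w)$, with $B(w)=0$ if $N=1$, and call any maximizer an *upper cluster*. An upper cluster consists of largest entries of $w$, so it can be found by sorting.

**Lemma 2.1.** *Let $w\ge0$.*

(i) *Every $I\subset S$ satisfies $\sum_{i\in I}w_i\le|I|\mu+\sqrt{|I|}\,B(w)$.*

(ii) *If $B(w)>0$ and $I$ is an upper cluster, then $\mu_I\ge B(w)/\sqrt{|I|}$, and $w_i\ge B(w)/(2\sqrt{|I|})$ for all $i\in I$.*

(iii) *If $r=x+z\in\mathbb R^S$ and $x$ is $s$-sparse, then*
$$B(|r|)\ge(1-s/N)\|x\|_*-\|z_{\operatorname{supp}x}\|-\sqrt{s/N}\,\|z\|.$$

*Proof.* Part (i) and the first bound in (ii) follow from the definition. In an optimal split each entry is at least as close to its own mean as to the other. Hence $w_i\ge(\mu_I+\mu_{S\setminus I})/2\ge\mu_I/2$ on $I$. For (iii), apply (i) to a subset of $\operatorname{supp}x$ attaining $\|x\|_*$, and use $N\mu\le\sqrt s\|x\|_*+\sqrt N\|z\|$. □

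We also need the Gaussian limit of $B$. For a standard normal $g$, define $G$ on $(0,1)$ by $\mathbb P(|g|>G(a))=a$, and set
$$b(a)=\frac{\int_0^aG-a\int_0^1G}{\sqrt{a(1-a)}},\qquad \beta=\max_{0<a<1}b(a)^2 .$$
The function $b$ is continuous and tends to zero at both ends. Its maximizers correspond to optimal two-level quantizers of $|g|$. The optimal quantizer of a log-concave density is unique [16], so there is a single maximizer $q$. The four-level Gaussian quantizer in [11] has threshold $0.9816$ and distortion $0.1175$. This gives
$$q\approx0.326,\qquad\beta\approx1-2/\pi-0.1175\approx0.2459 .$$

## 3 Proposed method

Choose a tolerance $\tau\ge0$ and start with $S=[m]=\{1,\dots,m\}$. Each *round* has two steps.

- **Step 1: Approximation.** Let $c$ be any minimizer of $\|(y-Ac)_S\|$, and let $r\in\mathbb R^S$ be its residual.
- **Step 2: Identification.** If $B(|r|)\le\tau$, stop and return $c$ and $D=[m]\setminus S$. Otherwise delete an upper cluster of $|r|$ from $S$ and begin a new round.

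The method does not use $s$. When $\eta=0$ we take $\tau=0$, and it has no parameter at all.

One round is the method "k-LSQ" of [7], with two conventions. We use the usual sum-of-squares objective, as the proofs and experiments of [7] do. We also flag the cluster of larger mean, whereas [7] flags the one with fewer elements. The two choices agree in Theorem 4.1 and in Theorem 4.2(a),(b).

## 4 Theoretical results

We begin with a guarantee for arbitrary bases and points.

**Theorem 4.1.** *Suppose $\Gamma(2s)\le1/5$ and $\tau\ge20\|\eta\|$. For every $s$-sparse $e$, more than half of each deleted cluster is corrupted, and at termination*
$$\|A(c-c^\circ)\|\le0.28\,\tau,\qquad\|e_S\|_*\le1.4\,\tau .$$
*At most $s$ clusters are deleted. If $\tau>0$, their number is also at most $1+3L_s\log_+(\|Qy\|/\tau)$.*

**Corollary 4.1.** *If $sh\le1/50$, $\tau\ge20\sqrt m\|\eta\|_\infty$ and $|e|_{\min}>1.4\,\tau$, then $D=\Lambda$.*

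*Proof.* See Appendix A for both statements. □

The largest corruption appears in none of these conditions. They also involve only the clean error $\eta$, whereas the conditions in [7] involve the error of the contaminated fit.

Our main result locates the exact limit of the method for Gaussian matrices. Put
$$\lambda_s=1+\beta L_s .$$

**Theorem 4.2.** *Let $A$ have independent standard normal entries, and let $\eta=0$, $\tau=0$. Let $n\to\infty$, with $m=m(n)>n$ and $1\le s=s(n)\le m$. For each $\varepsilon\in(0,1/2)$ there is $\alpha>0$ such that the following hold with probability tending to one.*

(a) *Suppose $m\ge(1+\varepsilon)\lambda_sn$ and $s\le\alpha m$. Then, simultaneously for all $s$-sparse $e$,*
$$c=c^\circ,\qquad D\supset\Lambda,\qquad|D\setminus\Lambda|\le\varepsilon|D| .$$

(b) *Suppose $m\le(1-\varepsilon)\lambda_sn$. Then for some $s$-sparse $e$ the first round deletes between $(q-\varepsilon)m$ and $(q+\varepsilon)m$ clean entries.*

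(c) *Suppose $m\le(1-\varepsilon)\lambda_sn$ and $s\to\infty$. Then for some $s$-sparse $e$ the method ends with $|S|\le n$ and $c\ne c^\circ$.*

*Proof.* See Appendix B. □

The threshold comes from a competition between two splits. Let $x$ be the residual on the corrupted entries. Least squares spreads a nearly Gaussian residual of norm about $\|x\|\sqrt{n/(m-n)}$ over the clean entries. Splitting off large corruptions scores about $\|x\|_*$, while cutting through the clean residuals scores about $\sqrt\beta$ times their norm. By (2.1), the second split can win precisely when $\beta L_s>(m-n)/n$. Part (c) repeats this event on widely separated scales.

**Corollary 4.2.** *In the setting of Theorem 4.2, the following hold with probability tending to one.*

(i) *Let $s$ be fixed and $m/n\to\lambda$. If $\lambda>\lambda_s$, then $D=\Lambda$ for every $s$-sparse $e$. If $\lambda<\lambda_s$, this fails.*

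(ii) *Let $m\sim\gamma n\log n$ with $\gamma>0$, and let $s^*$ be the largest $s$ such that $c=c^\circ$ for every $s$-sparse $e$. If $\gamma<\beta/4$, then $s^*=n^{4\gamma/\beta+o(1)}$. If $\gamma>\beta/4$, then $s^*$ is at least a fixed fraction of $m$.*

*Proof.* For (i), take $\varepsilon$ small. When $\varepsilon<1/(s+1)$, part (a) forces $|D\setminus\Lambda|<1$. For (ii), use parts (a) and (c) with $\lambda_s\sim\frac\beta4\log s$. □

The logarithm is not peculiar to Gaussian matrices.

**Theorem 4.3.** *Let $A$ be any full-rank matrix and $1\le s\le m/2$. Suppose that for every nonzero $s$-sparse $e$ we have $B(|Qe|)>0$, and at least half of some upper cluster of $|Qe|$ is corrupted. Then*
$$m\ge c_0(s/m)^4\,nL_s$$
*for an absolute constant $c_0>0$.*

*Proof.* See Appendix C. □

At a fixed rate $s/m$, a reliable first round therefore needs $m\gtrsim n\log n$. This is the sampling rate that [7] adopts for the stability of least squares at random points [5]. Here it is forced by the clustering, however the points are chosen.

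A small change avoids the logarithm for recovery. In the *squared method*, Step 2 stops if $\|r\|\le\tau$ and otherwise deletes an upper cluster of $(r_i^2)_{i\in S}$.

**Theorem 4.4.** *Let $0<\kappa<1$ and $C_\kappa=\lceil256\kappa^{-2}\rceil\lceil\log_2(10/\sqrt\kappa)\rceil$. Suppose $\rho(2C_\kappa s)\le1-\kappa$ and $\tau\ge4\|\eta\|$. For every $s$-sparse $e$, the squared method ends with*
$$|D|\le C_\kappa s,\qquad\max\{\|A(c-c^\circ)\|,\|e_S\|\}\le\frac{5\tau}{4\sqrt\kappa}.$$

*Proof.* See Appendix D. □

This is an analogue of the theorems in [17, 4], with the number of indices selected in each round left to the clustering.

## 5 Examples

The examples below are computed from the formulas above. They are not simulations.

### 5.1 Polynomial bases

Suppose the absolute residuals are $(1,\frac13,0,\dots,0)$ and $m$ is large. One pass misses the second entry, because $(1+\frac13)/\sqrt2<1$. Thus even a perfect fit does not remove the need for repetition.

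For trigonometric polynomials at equispaced points, $h=n/m$. With $\eta=0$, Corollary 4.1 identifies any $s\le m/(50n)$ corruptions exactly, whatever their sizes.

For a basis orthonormal with respect to the sampling measure, let $K_n=\sup_\xi\sum_j\phi_j(\xi)^2$. If $m\gtrsim K_n\log m$, then $A^\top A\succeq\frac m2\mathrm{Id}$ with high probability [5]. Hence $h\le2K_n/m$, and $s\le m/(100K_n)$ suffices.

### 5.2 Gaussian model matrices

The critical ratio is unbounded, but it is modest at practical sizes.

| $s$ | 1 | 2 | 10 | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|---|
| $L_s$ | 1.00 | 1.17 | 1.57 | 2.15 | 3.30 | 4.45 |
| $\lambda_s$ | 1.25 | 1.29 | 1.39 | 1.53 | 1.81 | 2.09 |

For the squared method the critical ratio is $1$. Indeed, the extreme singular values of an $N\times n$ Gaussian matrix lie in $\sqrt N\pm(\sqrt n+t)$ except with probability $2e^{-t^2/2}$ [6]. If $m\ge(1+\varepsilon)n$, a union bound over sets of rows gives $\rho(\lfloor\alpha m\rfloor)\le1-\kappa$ with probability tending to one, for some $\alpha,\kappa>0$ depending on $\varepsilon$. Theorem 4.4 then covers a fixed fraction of corruptions.

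## 6 Summary

Repeated least squares and k-means clustering remove corruptions of arbitrary sizes without knowledge of their number. For Gaussian matrices the critical oversampling ratio is $1+\beta L_s$. A logarithmic factor is necessary for reliable clustering of absolute residuals with any matrix, and squaring the residuals gives recovery without it.

We have proved the sharp constant only for Gaussian matrices without noise. For polynomial bases our bounds cover worst-case locations, and they do not reach the 5% of randomly located corruptions tested in [7].

## A Proof of Theorem 4.1

Consider a round before which every deleted cluster was more than half corrupted. The set $D$ deleted so far satisfies $|D\cup\Lambda|\le2s$. By (2.2), $m\ge50s$, so $N\ge48s$.

Put $U=S\setminus\Lambda$ and $v=A(c-c^\circ)$. Write $r=x+z$, where $x=r_{S\cap\Lambda}$ and $z=(\eta-v)_U$, and let $X=\|x\|_*$. By (2.2), $\|v_U\|^2\ge\frac{24}{25}\|v\|^2$. Since $\langle r,v\rangle=0$, (2.1) gives
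$$\|v_U\|^2=\langle x,v\rangle+\langle\eta,v_U\rangle\le\tfrac15X\|v\|+\|\eta\|\|v_U\| .$$
Therefore
$$\|v_U\|\le X/\sqrt{24}+\|\eta\|,\qquad\|z\|\le X/\sqrt{24}+2\|\eta\|.$$
Lemma 2.1(iii) now yields $B:=B(|r|)\ge0.949X-0.29\|\eta\|$. With $M=\max\{B,\tau\}\ge20\|\eta\|$, we obtain
$$X\le1.07M,\qquad\|z\|\le0.32M,\qquad\|v\|\le0.28M. \tag{A.1}$$

If a cluster $I$ is deleted, then $M=B$. Lemma 2.1(ii) gives $|I\setminus\Lambda|\,B^2/(4|I|)\le\|z\|^2$, so $|I\setminus\Lambda|\le0.41|I|$. This closes the induction and shows that at most $s$ clusters are deleted.

At termination $M=\tau$. Both error bounds follow from (A.1) and $e_S=x+(v-\eta)_{S\cap\Lambda}$.

In a deleting round, (2.1) and (A.1) give $\|r\|^2\le1.25L_sB^2$. Deleting $I$ and refitting lowers $\|r\|^2$ by at least $\|r_I\|^2\ge B^2$. So $\|r\|^2$ contracts by the factor $1-1/(1.25L_s)$. Deletion requires $\|r\|\ge B>\tau$, and the last claim follows. □

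For Corollary 4.1, (2.2) shows that the theorem applies. Since $\|e_S\|_\infty\le1.4\tau$, we have $\Lambda\subset D$. In a deleting round every clean entry satisfies
$$|z_i|\le\|\eta\|_\infty+\sqrt h\|v\|\le0.09B/\sqrt s<B/(2\sqrt{2s}).$$
As $|I|\le2s$, Lemma 2.1(ii) shows that no clean entry is deleted. □

## B Proof of Theorem 4.2

### B.1 The two competing splits

For $u\in\mathbb R^N$, let $\Delta(u)$ be the $L^2(0,1)$ distance between $G$ and the step function $a\mapsto\sqrt N\,u_{(\lceil Na\rceil)}$. Sorting is a contraction, so $\Delta$ is 1-Lipschitz. Moreover,
$$\|u_J\|\le\|G\|_{L^2(0,|J|/N)}+\Delta(u),\qquad\Big|\max_{|I|=t}B(|u|,I)-b(t/N)\Big|\le\Delta(u). \tag{B.1}$$
The second bound follows by pairing with the unit function $(\mathbf 1_{(0,a)}-a)/\sqrt{a(1-a)}$, where $a=t/N$.

For a standard Gaussian vector $g\in\mathbb R^N$, the empirical law of the $|g_i|$ converges together with its second moment. Hence $\Delta(g/\sqrt N)\to0$ in probability. Gaussian concentration then gives, for fixed $\delta>0$ and large $N$,
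$$\mathbb P\big(\Delta(g/\sqrt N)>\delta\big)\le e^{-N\delta^2/8}. \tag{B.2}$$

**Lemma B.1.** *For each $\varepsilon'\in(0,0.02]$ there is $\delta\in(0,1)$ with the following property. Let $r=x+\sigma u\in\mathbb R^N$, where $\sigma\ge0$, $\Delta(u)\le\delta$, and $x$ is $s$-sparse with $1\le s\le\delta^2N$. Let $X=\|x\|_*$ and let $I$ be an upper cluster of $|r|$.*

(i) *If $X>0$ and $\sigma\sqrt\beta\le(1-\varepsilon')X$, then $B(|r|)>0$ and $|I\setminus\operatorname{supp}x|\le\varepsilon'|I|$.*

(ii) *If $\sigma>0$ and $X\le(1-\varepsilon')\sigma\sqrt\beta$, then $\big||I|/N-q\big|\le\varepsilon'$, and $I$ contains every $i$ with $|r_i|>2\sigma/\sqrt N$.*

*Proof.* Here $o(1)$ refers to $\delta\to0$ and is uniform in the data. Normalize $X=1$ in (i) and $\sigma=1$ in (ii). Write $|r|=\sigma|u|+w$, so that $|w_i|\le|x_i|$.

Let $J$ be a candidate cluster and $t'=\min\{|J|,N-|J|\}$. The coefficients of the linear form $B(\cdot,J)$ have modulus at most $1/\sqrt{t'}$ on the smaller side and $1/\sqrt N$ on the larger. Thus
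$$|B(w,J)|\le X\big(\min\{1,\sqrt{s/t'}\}+\sqrt{s/N}\big).$$
By (B.1) and the vanishing of $b$ at the endpoints,
$$\begin{aligned}B(|r|,J)&\le X+o(1)&&\text{if }t'\le\delta N,\\ B(|r|,J)&=\sigma B(|u|,J)+o(1)&&\text{if }t'>\delta N.\end{aligned}\tag{B.3}$$

(i) Lemma 2.1(iii) and (B.1) give $B(|r|)\ge1-o(1)$. Sets with $t'>\delta N$ score at most $1-\varepsilon'+o(1)$. The mean $\mu$ of $|r|$ is at most $3/\sqrt N$, so sets with $N-|J|\le\delta N$ score at most $\mu\sqrt{N(N-|J|)/|J|}=o(1)$. Hence $|I|\le\delta N$. By Lemma 2.1(ii) and (B.1),
$$\frac{|I\setminus\operatorname{supp}x|}{|I|}\le\frac{4\sigma^2\|u_I\|^2}{B(|r|)^2}=o(1).$$

(ii) The $\lfloor qN\rfloor$ largest entries of $|u|$ score $\sqrt\beta-o(1)$. So $I$ falls in the second case of (B.3), and $b(|I|/N)\ge\sqrt\beta-o(1)$. Uniqueness of $q$ gives $|I|/N=q+o(1)>0.3$. At most $s+N\|u\|^2/4<0.3N$ entries of $|r|$ exceed $2/\sqrt N$, so all of them lie in $I$. □

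From now on, $\delta$ is the value given by the lemma for $\varepsilon'=\min\{\varepsilon/4,0.02\}$.

### B.2 Proof of part (a)

The hypothesis gives $m-n\ge m/6$ and $m-n\ge(1+\varepsilon)\beta L_sn$. We first establish two uniform estimates.

*Shape of the clean residual.* Fix $T$ with $|T|\le2\alpha m$. Put $U=[m]\setminus T$ and
$$H_T=\sqrt{m-n}\,A_U(A_U^\top A_U)^{-1}.$$
For a fixed unit vector $a$, the law of $H_Ta$ is rotation invariant, and $(m-n)/\|H_Ta\|^2$ has the $\chi^2$ law with $|U|-n+1$ degrees of freedom. For small $\alpha$ and large $m$, (B.2) and $\chi^2$ concentration give
$$\mathbb P(\Delta(H_Ta)>\delta/6)\le e^{-c_\delta m},$$
where $c_\delta>0$ does not depend on $\alpha$.

The row space of $A_T$ is independent of $H_T$. Its unit sphere has a $\delta/6$-net with at most $(18/\delta)^{2\alpha m}$ points. For small $\alpha$, a union bound covers all $T$ and all net points. On the resulting event $H_T$ has norm at most $(1+\delta/6)/(1-\delta/6)\le2$ on that row space. Consequently
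$$\Delta(H_Ta)\le\delta/2\quad\text{for all such }T\text{ and all unit }a\text{ in the row space of }A_T. \tag{B.4}$$

*Size of the clean residual.* Let $\mathcal K$ be the set of $s$-sparse $x$ with $\|x\|_*\le1$. Chevet's inequality [10, Chapter 3] gives
$$\mathbb E\sup_{\mathcal K}\|A^\top x\|\le\sqrt n\,\sup_{\mathcal K}\|x\|+\mathbb E\sup_{\mathcal K}\langle x,g\rangle .$$
Since $g_{(i)}^4\le\|g\|_4^4/i$, we have $\mathbb Eg_{(i)}\le(3m/i)^{1/4}$. By (2.1) and $\omega_i\le i^{-1/2}$, the last term is at most $6\alpha^{1/4}\sqrt m$. The supremum on the left is $\sqrt{L_s}$-Lipschitz in $A$, and $L_s=o(m)$. Hence, with probability tending to one,
$$\|A^\top x\|\le\big(\sqrt{nL_s}+7\alpha^{1/4}\sqrt m\big)\|x\|_*\quad\text{for all $s$-sparse }x. \tag{B.5}$$

*The rounds.* Assume (B.4) and (B.5). Suppose that at most a fraction $\varepsilon$ of each cluster deleted so far was clean. Then $T=D\cup\Lambda$ has at most $2s$ elements.

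Write $r=x+z$ as in Appendix A. The normal equations give $z=-A_U(A_U^\top A_U)^{-1}A^\top x$. By (B.4), $z=\sigma u$ with $\sigma=\|A^\top x\|/\sqrt{m-n}$ and $\Delta(u)\le\delta/2$ in $\mathbb R^U$. If $\sigma=0$, any such $u$ will do.

Extending $u$ to $S$ adds at most $s$ zeros. This acts on its step function by an isometric dilation, which tends strongly to the identity as $\alpha\to0$. So $\Delta(u)\le\delta$ in $\mathbb R^S$ for small $\alpha$. For small $\alpha$ we also have $s\le\delta^2N$ and, by (B.5),
$$\sigma\sqrt\beta\le\big((1+\varepsilon)^{-1/2}+9\alpha^{1/4}\big)\|x\|_*\le(1-\varepsilon/4)\|x\|_* .$$

If $x\ne0$, Lemma B.1(i) shows that the method deletes a cluster of which at most a fraction $\varepsilon$ is clean. The induction therefore continues until $x=0$. Then $z=0$ and the method stops. Since $A_U$ has full column rank, $c=c^\circ$, and so $e_S=0$. □

### B.3 Proof of part (b)

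For a unit vector $e$ and $p=\|Qe\|^2\in(0,1)$, we can write
$$Qe=\sqrt{p(1-p)}\,(x+u),\qquad x=\sqrt{\frac p{1-p}}\;e,\quad u\perp e,\quad\|u\|=1. \tag{B.6}$$
Let $k=\min\{s,\lfloor m/\log m\rfloor\}$, so that $k=o(m)$ and $L_k/L_s\to1$. Take $e=L_k^{-1/2}(\omega_1,\dots,\omega_k,0,\dots,0)$.

By rotation invariance, $u$ is uniform on the unit sphere of $e^\perp$. Hence $\Delta(u)\to0$ in probability. Also, $p/(1-p)$ is a ratio of independent $\chi^2$ variables with $m-n$ and $n$ degrees of freedom. Since $(m-n)/n\le(1-\varepsilon)\beta L_s$, with probability tending to one
$$\|x\|_*^2=\frac p{(1-p)L_k}\le(1-\varepsilon/2)\beta . \tag{B.7}$$
Lemma B.1(ii) applies, and only $o(m)$ of the deleted entries are corrupted. □

### B.4 Proof of part (c)

We build $e$ from layers, each of which causes one bad split. Now $o(1)$ refers to $n\to\infty$. Put
$$k=\lfloor s/\log^4s\rfloor,\qquad K=\lceil3\log(m/n)\rceil .$$
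From $s\le m\le\lambda_sn$ we get $K=O(\log\log s)$, $k=O(n/\log^3s)$ and $L_k/L_s\to1$.

Let $Q_S$ be the residual projector of $A_S$. For fixed $S$ with $|S|>n$ and fixed nonzero $e\in\mathbb R^S$, the vector $Q_Se$ has a density on the sphere with diameter $[0,e]$. A tie between two clusters confines it to finitely many hyperplanes. Only finitely many pairs $(S,e)$ can occur as a retained set and a layer below. So, almost surely, all their upper clusters are unique and have positive score.

**Step 1: Random layers.** Let $S_0=[m]$. While $j<K$ and $|S_j|\ge n+k$, form $e_j$ by placing the numbers $\omega_i/\sqrt{L_k}$, $i\le k$, at uniformly random distinct positions of $S_j$, with independent random signs. Let $r_j=Q_{S_j}e_j$, let $I_j$ be the upper cluster of $|r_j|$, and put $S_{j+1}=S_j\setminus I_j$.

Let $W_j$ be the span of the restrictions to $S_j$ of $e_0,r_0,\dots,e_{j-1},r_{j-1}$. Given these earlier vectors, the law of $\operatorname{range}(A_{S_j})$ is invariant under all orthogonal maps of $\mathbb R^{S_j}$ that fix $W_j$ pointwise.

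This follows by induction. Under the maps that also fix $e_j$, the vector $r_j$ is an equivariant function of the range. Conditioning on it therefore preserves invariance under the maps that fix $r_j$ too. These include every orthogonal map of $\mathbb R^{S_{j+1}}$ fixing $W_{j+1}$, extended by the identity.

**Step 2: The effect of one layer.** Write $N=|S_j|$ and $d=N-n$. We claim that, given the past, with probability $1-O(1/\log s)$,
$$|I_j|\ge0.3N,\qquad\text{and}\qquad\operatorname{supp}e_j\subset I_j\ \text{ if }d\ge0.4n. \tag{B.8}$$
Drop the index $j$ and write $Q$ for $Q_{S_j}$. Let $\Pi$ project onto $W$, whose dimension is at most $2K$, and let $\nu=\min\{d,n\}\ge k$. Each estimate below fails with probability $O(1/\log s)$.

Given the past, $e$ is independent of $Q$ and $\mathbb E\,ee^\top=\mathrm{Id}/N$. By Markov's inequality,
$$\|\Pi e\|+\|\Pi Qe\|\le\sqrt{K\log s/N}=o\big(\sqrt{\nu/N}\big). \tag{B.9}$$

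Let $e'=e-\Pi e$. By Step 1, $\|Qe'\|^2/\|e'\|^2$ has the law of $\|Q\zeta\|^2$, where $\zeta$ is uniform on the unit sphere of $W^\perp$ and independent of $Q$. Put $N'=\dim W^\perp$. Given $Q$, this quadratic form has mean between $(d-2K)/N'$ and $d/N'$, and variance at most $2d/N'^2$. The same holds for $\mathrm{Id}-Q$ with $n$ in place of $d$. Chebyshev's inequality and (B.9) give, in the notation of (B.6),
$$p=(1+o(1))\,d/N,\qquad1-p=(1+o(1))\,n/N .$$
In particular (B.7) holds, and $p(1-p)\ge\nu/(3N)$.

Let $u'$ be the projection of $u$ onto $W+\mathbb Re$. Since $u\perp e$ and $\|\Pi e\|\le1/2$, (B.9) gives
$$\|u'\|\le2\|\Pi u\|=O\big(\sqrt{K\log s/\nu}\big)=o(1).$$
By Step 1 the direction of $u-u'$ is uniform in $(W+\mathbb Re)^\perp$. Represent it as $g'/\|g'\|$, where $g'$ is the projection onto that space of a standard Gaussian vector $g\in\mathbb R^N$. We have
$$\|g-g'\|^2\le K\log s,\quad\|g\|^2=(1+o(1))N,\quad\Delta(g/\sqrt N)\le\delta/2,\quad\max_{i\in\operatorname{supp}e}|g_i'|\le2\sqrt{\log s}.$$
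Hence $\Delta(u)\le\delta$, and Lemma B.1(ii) gives $|I|\ge0.3N$.

If $d\ge0.4n$, then on $\operatorname{supp}e$,
$$|u_i|=O\big(\sqrt{K\log s/n}\big),\qquad|x_i|\gtrsim(kL_k)^{-1/2}\gtrsim\frac{\log s}{\sqrt n}.$$
As $K=o(\log s)$, we get $|x_i+u_i|>2/\sqrt N$ there. Lemma B.1(ii) completes the proof of (B.8).

**Step 3: Assembly.** Since $K/\log s\to0$, with probability tending to one (B.8) holds for all layers. As $0.7^Km\le n$, we reach a set with fewer than $n+k$ elements. Each layer is deleted in its own round, except possibly when $d<0.4n$. In that case fewer than $n$ entries remain afterwards.

If more than $n$ entries remain, take a coordinate vector at a retained index as the next layer. Run rounds with it until that index is deleted or $|S|\le n$, and repeat while $|S|>n$. Each such layer causes a deletion, so fewer than $k$ are used. Finally, if no layer meets the last set $S$, add one more coordinate vector supported there.

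The layers $e^{(0)},e^{(1)},\dots$ have disjoint supports of total size at most $(K+1)k\le s$. Put $e=\sum_l\theta^le^{(l)}$ with $\theta>0$. In a round belonging to layer $l$, the residual is $\theta^l\big(Q_Se^{(l)}+O(\theta)\big)$. By uniqueness of the upper clusters, for small $\theta$ the method makes exactly the deletions constructed above.

It therefore reaches $|S|\le n$. The rows of $A_S$ are then independent, so the fit interpolates and the method stops. One retained entry is corrupted, so $c\ne c^\circ$. □

## C Proof of Theorem 4.3

The case $s=1$ is trivial, so let $s\ge2$ and put $\alpha=s/m$.

Let $e\ne0$ be supported in a set $T$ of size $t\le s$. Put $r=Qe$, $X=\|r_T\|_*$ and $B=B(|r|)$. Let $I$ be the cluster in the hypothesis and $j=|I\cap T|\ge|I|/2$. Lemma 2.1(ii) gives $jB/(2\sqrt{|I|})\le\sqrt jX$, so $B\le3X$.

The candidate cluster $[m]\setminus T$ shows that $\mu-\mu_T\le B/\sqrt t$ for the means of $|r|$. Since $\mu_T\le X/\sqrt t$, we get $\mu\le4X/\sqrt t$. Lemma 2.1(i) then gives
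$$\|r\|_*\le\sqrt m\,\mu+B\le7\sqrt{m/t}\;\|r_T\|_* . \tag{C.1}$$

We first show that $\kappa=1-\rho(s)$ is bounded below. Let the unit vector $v\in V$ attain $\rho(s)$, let $T$ hold its $s$ largest entries, and put $w=v-v_T$. Extremality gives $Pv_T=(1-\kappa)v$, so
$$Qv_T=\kappa v_T-(1-\kappa)w,\qquad\|w\|^2=\kappa .$$
The hypothesis excludes $Qv_T=0$, so $\kappa>0$. If $\kappa\le1/2$, then (C.1) gives $\|w\|_*\le14\kappa/\sqrt\alpha$. Using $w_{(i)}\le\min\{s^{-1/2},\|w\|_*i^{-1/2}\}$, we find
$$\kappa\le s^{-1/4}\|w\|_*^{3/2}\sum_{i\le m}i^{-3/4}\le210\,\kappa^{3/2}/\alpha .$$
In all cases, $\kappa\ge(\alpha/210)^2$.

Now let $t=\lfloor s/2\rfloor\ge s/3$. Place $\omega_1,\dots,\omega_t$ at random positions with random signs to form $x$. Then $\mathbb E\|Px\|^2=nL_t/m$. Fix an outcome with at least this value, and let $T$ be its support.

Since $\kappa>0$, the principal submatrix of $Q$ on $T$ is invertible. So some $e$ supported in $T$ has $r=Qe=x+z$ with $z_T=0$. The vector $v=-Pe\in V$ agrees with $z$ off $T$. Because $Pr=0$, we have $\|v\|\ge\|z\|\ge\|Px\|$.

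Removing $T$ and the $t$ largest entries of $z$ removes at most $s$ entries of $v$. Hence, by (C.1) and $\|x\|_*=1$,
$$\kappa\,\frac{nL_t}m\le\kappa\|v\|^2\le\sum_{i>t}z_{(i)}^2\le\|r\|_*^2\log\frac mt\le49\Big(\frac mt\Big)^2\le\frac{441}{\alpha^2}.$$
The bound on $\kappa$ and the inequality $L_s\le3L_t$ finish the proof. □

## D Proof of Theorem 4.4

Suppose a round starts with $|D|\le C_\kappa s$, and let $v=A(c-c^\circ)$. We have $(e-v)_S=e_S+v_D-v$, and $e_S+v_D$ is $2C_\kappa s$-sparse. Applying $Q$ gives $\|(e-v)_S\|\ge\sqrt\kappa\|e_S\|$. Also $\|v_{S\setminus\Lambda}\|\ge\sqrt\kappa\|v\|$. Therefore
$$\sqrt\kappa\max\{\|e_S\|,\|v\|\}\le\|r\|+\|\eta\|\le\tfrac54\max\{\|r\|,\tau\}. \tag{D.1}$$
This gives the error bounds once we know that $|D|\le C_\kappa s$ throughout.

Consider any initial sequence of deleting rounds, each starting with $|D|\le C_\kappa s$. By induction, it suffices to show that together they delete at most $C_\kappa s$ entries. In these rounds $N>C_\kappa s$, because the hypothesis forces $m>2C_\kappa s$.

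Say that a round has *level* $j\in\mathbb Z$ if $2^{-j-1}<\|r\|\le2^{-j}$. Levels never decrease. Give each corrupted index the level of the last round in the sequence that starts with it retained. Let $\ell=\lceil\log_2(10/\sqrt\kappa)\rceil$, and let $s_j$ count the corrupted indices with level in $[j,j+\ell)$. Then $\sum_js_j\le\ell s$.

Fix a round of level $j$. Let $J$ be the set of retained corrupted indices of level less than $j+\ell$, so that $|J|\le s_j$. The other retained corruptions, if any, survive until the first round of level at least $j+\ell$. Applying (D.1) in that round gives
$$\|e_{S\setminus J}\|\le\tfrac54\kappa^{-1/2}2^{-j-\ell}\le\|r\|/4 .$$
Since $r\perp V$,
$$\|r\|^2=\langle r,e+\eta\rangle\le\|r_J\|\|e_S\|+\|r\|^2/2 .$$
With (D.1), this yields $\|r_J\|^2\ge\frac4{25}\kappa\|r\|^2$.

Apply Lemma 2.1(i) to $w=(r_i^2)$ and the set $J$. As $|J|/N\le\kappa/256$, we get $B(w)\ge\kappa\|r\|^2/(8\sqrt{s_j})$. By Lemma 2.1(ii), the deleted cluster satisfies $\|r_I\|^2\ge\sqrt{|I|}\,B(w)$. Hence
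$$|I|\le\frac{64s_j}{\kappa^2}\frac{\|r_I\|^4}{\|r\|^4}\le\frac{256s_j}{\kappa^2}\,4^j\|r_I\|^2 .$$

Each round lowers $\|r\|^2$ by at least $\|r_I\|^2$. The quantities $\|r_I\|^2$ therefore sum to at most $4^{-j}$ over the rounds of level $j$. These rounds delete at most $256\kappa^{-2}s_j$ entries, and summing over $j$ gives at most $C_\kappa s$. □
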